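# A diffusive speed limit for steered Monte Carlo with friction, and non-linear collective variables that break it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steered Monte Carlo crosses barriers by driving a collective variable (CV) along a schedule and accepting the move according to the work done. We ask how far the best schedule can take the sampler of Schönle, Carbone, Gabrié, Lelièvre and Stoltz when the friction is positive. For a linear CV, we prove that the unsteered coordinates, up to an explicit time-step correction, spread no faster than free diffusion, for every potential, proposal and schedule. This gives a lower bound on the cost of a mode switch with an optimal constant. For non-linear CVs and two-mode potentials, at a fixed time step and with bounded step lengths, we find a threshold at half the dimension of the system. Below it, the cost for a generic potential grows at least linearly with the inverse temperature. Above it, under a rank condition along a path joining the modes, a generic and arbitrarily small non-linear perturbation of a linear CV makes the cost bounded. Finally, if the time step may shrink with the temperature, one explicit two-dimensional CV has bounded cost for all two-mode potentials whose minima lie in a given ball.

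## I. Introduction

Local Markov chains rarely move between the modes of a metastable system. One remedy is to propose a new value of a CV, steer the system to it, and correct the result by a Metropolis test based on the work [2–4]. Schönle, Carbone, Gabrié, Lelièvre and Stoltz [1] extended this method to non-linear CVs and underdamped Langevin dynamics, and proved that it is reversible. In their experiments, overdamped steering costs about a hundred times more than Hamiltonian steering. They tune only the speed of a fixed schedule, and leave open the choice of schedule and of CV. This raises two questions. Could a better schedule remove the price of friction? Can a non-linear CV achieve anything that a linear one cannot?

Earlier work approaches the first question from two sides. Efficient schedules have been studied in linear response [5] and by numerical optimal control [6]. Thermodynamic speed limits [7–9] hold for arbitrary driving and are the closest predecessors of our first theorem. They bound the *mean* dissipation of continuous-time dynamics. A large mean work does not force a small acceptance probability, however, so these limits do not bound the cost of the sampler. Another line of work obtains faster transport by adding an escorting or counterdiabatic term to the dynamics [10, 11].

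Here we leave the discrete algorithm of Ref. 1 unchanged and prove bounds that hold for all schedules and proposals. The outcome depends on the geometry of the CV. The table gives the optimal number of force calls per mode switch as the inverse temperature $\beta$ tends to infinity. It refers to a two-mode potential on $\mathbb R^d$, a CV with values in $\mathbb R^\ell$, and a fixed positive friction per step.

| Collective variable | Conditions | Cost |
|---|---|---|
| Linear, any $\ell<d$ | minima differ in the unsteered coordinates; bounded time step | $\Omega(\beta)$, with optimal constant |
| Non-linear, $2\ell<d$ | generic potential; fixed time step; bounded step lengths | $\Omega(\beta)$ |
| Generic small perturbation of a linear CV, $2\ell>d$ | rank condition along a path joining the minima; fixed time step | $O(1)$ |
| One explicit CV, $\ell=2$ | minima in a given ball; time step depending on $\beta$ | $O(1)$ |

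The lower bounds adapt the forward–backward martingale decomposition of Lyons and Zheng [12] to accepted steering paths. The upper bounds use holonomy: a closed loop in CV space can displace the system along a level set without friction. This idea is familiar from geometric locomotion [13], and our local argument is of the type used in discrete-time control [14].

Section II recalls the algorithm and states the results. Section III applies them to Gaussian tunnels, and Section IV lists what remains open. All proofs are in the appendices.

## II. The cost of steering with friction

### A. Target distribution and collective variable

The target is $\nu(dq)\propto e^{-\beta V(q)}dq$ on $\mathbb R^d$, with $V$ smooth. The CV $\xi:\mathbb R^d\to\mathbb R^\ell$ is smooth and $\nabla\xi$ has full rank. We set $n=d-\ell\ge1$ and write $q=(y,x)\in\mathbb R^\ell\times\mathbb R^n$. The mass matrix is the identity.

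Let $P(q)$ be the orthogonal projection onto the tangent space of the level set of $\xi$ through $q$. Let $e^{-\beta F}$ be the density of $\xi$ under $\nu$. The potential including the Fixman term is
$$\widetilde V=V+\frac1{2\beta}\log\det(\nabla\xi^\top\nabla\xi).$$

We call $\xi$ *nearly linear* if $\xi=y+\psi$ with $\|\nabla\psi\|\le1/3$ everywhere.

We call $V$ a *two-mode potential* if it has exactly two global minimizers $q_\pm=(y_\pm,x_\pm)$, both non-degenerate, if $\liminf_{|q|\to\infty}V>\min V$, and if $e^{-\beta V}$ is integrable for large $\beta$. By Laplace's method, the balls $B(q_\pm,\beta^{-1/2})$ then have mass bounded below. The complement of any fixed neighborhood of $\{q_-,q_+\}$ has exponentially small mass.

### B. The algorithm and its cost

Let $h$ be the time step and $\gamma$ the friction. With the parameters $\alpha_1=\gamma h/4$ and $\alpha_2=h^2/\beta$ of Ref. 1, set
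$$\tau=\frac{h^2}2,\qquad c=\Big(\frac{1-\alpha_1}{1+\alpha_1}\Big)^2,\qquad \theta=\frac{1-c}{1+c}=\frac{2\alpha_1}{1+\alpha_1^2}.$$
Overdamped steering has $\theta=1$ and Hamiltonian steering has $\theta=0$.

From $q_0$ with $z=\xi(q_0)$, the sampler draws $z'$ with density $\rho(z,\cdot)$. It then follows a schedule $z=z_0,z_1,\dots,z_K=z'$. The schedule and its length $K\ge1$ may depend on $(z,z')$ in any measurable way, provided that exchanging $z$ and $z'$ reverses the schedule.

It is convenient to eliminate the momenta (see Appendix A). Define
$$u(q,q')=P(q)\big(q'-q+\tau\nabla\widetilde V(q)\big),\qquad u_k^\pm=u(q_k,q_{k\pm1}).$$
With independent standard Gaussian vectors $G_k$, the path solves $\xi(q_k)=z_k$ and
$$u_0^+=\sqrt{\alpha_2}\,P(q_0)G_0,\qquad u_k^++c\,u_k^-=\sqrt{\alpha_2(1-c^2)}\,P(q_k)G_k\quad(0<k<K).\tag{1}$$
The endpoint is accepted with probability $1\wedge\big(e^{-\beta W}\rho(z',z)/\rho(z,z')\big)$, where
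$$W=\widetilde V(q_K)-\widetilde V(q_0)+\frac1{2h^2}\sum_{k=0}^{K-1}\big(|u_{k+1}^-|^2-|u_k^+|^2\big).\tag{2}$$

We keep the assumption of Ref. 1 that the backward constraint solver retraces the forward one. It holds automatically for nearly linear CVs, and hence for all the CVs that we construct.

Let $(Q_N)$ be the stationary chain. For a two-mode potential, fix a partition of $\mathbb R^d$ into two sets containing $q_-$ and $q_+$ in their respective interiors. The optimal mode jump cost is
$$\mathcal C_\infty(\beta)=\inf_{\rho,\ \text{schedules}}\ \frac{\mathbb E[K]}{\mathbb P(Q_0\text{ and }Q_1\text{ lie in different sets})}.$$
We write $\mathcal C_R(\beta)$ for the same quantity when moves containing a step with $|q_{k+1}-q_k|>R$ are rejected. Thus $\mathcal C_\infty\le\mathcal C_R$.

### C. Linear collective variables

Let $\Phi$ be the standard normal distribution function, and set
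$$\hat x(q)=x-\frac{h^2}4\nabla_xV(q),\qquad C_*=\Big(\max_{t>0}2t^2\Phi(-t)\Big)^{-1}\approx3.017 .$$

**Theorem 1.** *Let $\xi(y,x)=y$ and $\alpha_1>0$, and let $e\in\mathbb R^n$ be a unit vector. Statements (i)–(iii) hold for every potential, temperature, time step, proposal and family of schedules.*

*(i) For all $N\ge1$,*
$$\mathbb E\Big[\big(e\cdot\hat x(Q_N)-e\cdot\hat x(Q_0)\big)^2\Big]\le\frac{\alpha_2}{\theta}\,N\,\mathbb E[K].$$

*(ii) Let $a(z,z')=\mathbb E\big[1\wedge e^{-\beta(W-F(z')+F(z))}\big]$ be the acceptance probability of a $K$-step move started from $\nu(\cdot\,|\,\xi=z)$, when the proposal is the exact marginal. Let $f_z$ be the density of $\hat x(q)+\frac12\sqrt{v_K}\,G$, where $q\sim\nu(\cdot\,|\,\xi=z)$, $G$ is an independent standard Gaussian vector, and $v_K=\alpha_2(1+(K-1)/\theta)$. Then*
$$a(z,z')\le\int f_z\wedge f_{z'} .$$

*(iii) Suppose $e\cdot(\hat x(q')-\hat x(q))\ge D>0$ for all $q\in A$ and $q'\in B$. Let $S$ be the probability that one iteration goes from $A$ to $B$ or from $B$ to $A$. Then*
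$$\frac{\mathbb E[K]}S\ge C_*\frac{\theta D^2}{\alpha_2}.$$

*(iv) For a two-mode potential,*
$$\liminf_{\beta\to\infty}\frac{\mathcal C_\infty(\beta)}\beta\ge C_*\frac{\theta\,|x_+-x_-|^2}{h^2},$$
*even if the sampler may use any time step at most $h$, depending on $\beta$. For each $h$ and $\alpha_1$, the constant $C_*$ is the largest for which this holds for all two-mode potentials.*

The ratio $\alpha_2/\theta$ is the long-run variance per step of the dynamics (1) without force. Part (i) therefore says that steering never beats free diffusion in the unsteered coordinates. The maximum defining $C_*$ occurs at acceptance $0.234$, as in random walk Metropolis [15]. Here the bound requires neither a scaling limit nor a Gaussian law for the work.

### D. Non-linear collective variables: a threshold at half the dimension

Let $u^0$ be defined as $u$, with $V$ in place of $\widetilde V$. Call a pair $(q,q')$ *free* if
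$$u^0(q,q')=u^0(q',q)=0.$$
At zero temperature, such a step starts and ends with no tangential momentum, so friction does not act on it. Given $q$, these are $2(d-\ell)$ equations for the $d$ coordinates of $q'$. This count is the origin of the threshold.

**Theorem 2.** *Let $V$ be a two-mode potential, and fix $h>0$ and $R<\infty$. Assume:*

- *(N1) no $q'$ with $0<|q'-q_-|\le R$ forms a free pair with $q_-$;*
- *(N2) the matrix $P(q_-)\nabla^2V(q_-)\nabla\xi(q_-)$ has rank $\ell$.*

*Then there is $c_0>0$ such that $\mathcal C_R(\beta)\ge c_0\theta\beta$ for all large $\beta$ and all $\alpha_1>0$.*

*If $2\ell<d$, these assumptions are generic in $V$ for every CV, in the following sense. Suppose $q_+-q_-$ is not normal to both level sets at $q_-$ and $q_+$. Let $\chi\in C_c^\infty$ equal $1$ near $\overline B(q_-,R)$. Let $\mathcal P$ be the space of polynomials of degree at most $5$ that vanish with their gradient at $q_\pm$. Then $V+\chi\pi$ satisfies (N1) and (N2) for almost every $\pi\in\mathcal P$.*

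For small $\pi$, the perturbed potential is again two-mode, with the same minimizers. Above the threshold, the diffusive limit can be destroyed by a small change of CV.

**Theorem 3.** *Let $2\ell>d$, let $V$ be a two-mode potential, and fix $h,R>0$. Suppose $q_-$ and $q_+$ are joined by a smooth path along which $\nabla_xV=0$ and the $n\times\ell$ matrix $\partial_y\nabla_xV$ has rank $n$. Let $\chi\in C_c^\infty$ equal $1$ near this path.*

*For almost every polynomial map $\pi:\mathbb R^d\to\mathbb R^\ell$ of degree at most $d+2$, there is $\varepsilon_0>0$ with the following property. For $0<\varepsilon<\varepsilon_0$ and every $\alpha_1\ge0$, the CV $\xi=y+\varepsilon\chi\pi$ satisfies*
$$\limsup_{\beta\to\infty}\mathcal C_R(\beta)<\infty .$$

At $\varepsilon=0$, Theorem 1 gives a cost of order at least $\beta$ whenever $x_+\ne x_-$.

*Remark.* If each $V(y,\cdot)$ is strongly convex with minimizer $\mu(y)$, the hypothesis says that $D\mu$ has rank $n$ along some path from $y_-$ to $y_+$. This is a mild requirement, since matrices of lower rank have codimension $\ell-n+1\ge2$.

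### E. Small time steps

For linear CVs, shrinking the time step only strengthens the lower bound. In Theorem 2, by contrast, the fixed time step is essential.

**Theorem 4.** *Let $\ell=2$ and fix $d\ge3$, $L>0$ and $\varepsilon>0$. There is a nearly linear CV $\xi=y+\psi$, depending only on $(d,L,\varepsilon)$, with $\|\nabla\psi\|\le\varepsilon$ and $\psi=0$ for $|y|\le L$, which has the following properties.*

*(i) For each $b\in\mathbb R^n$ with $|b|\le2L$, there are intermediate values $z_1,\dots,z_{K-1}$, with $K=4n+1$, that realize the translation by $b$. Precisely, let $V$, $\beta$ and $\alpha_1\ge0$ be arbitrary, and let $q_0=(z,x)$ with $|z|,|z'|,|x|,|x+b|\le L$. As $h\to0$, almost surely,*
$$q_K\to(z',x+b),\qquad \beta W\to\beta\big(V(z',x+b)-V(z,x)\big)+\mathcal R,\qquad\text{where }\mathbb E|\mathcal R|\le\varepsilon .$$

*(ii) For every two-mode potential with $|q_\pm|<L$ and every $\alpha_1\ge0$, there is a choice of $h=h(\beta)$ for which $\limsup_{\beta\to\infty}\mathcal C_R(\beta)<\infty$. Here $R<\infty$ depends only on $(d,L,\varepsilon)$.*

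The barriers between the modes are arbitrary, and the CV may even take the same value at both minima. The limiting move in (i) is a darting move [16], which could be implemented directly if $b$ is known. The point of the theorem is that the unmodified steering algorithm contains it. No diffusive bound can therefore hold for all non-linear CVs and all time steps.

## III. Examples

### A. Gaussian tunnel

In the first benchmark of Ref. 1, $\beta=1$ and $n=19$. Given the CV value $z$, the coordinates $x_i$ are independent Gaussians with mean $5\cos(\pi z/10)$. Their standard deviations $\sigma_i$ are evenly spaced from $0.5$ to $5$, so the average of the $\sigma_i^2$ is $9.4375$.

Consider the jump from $0$ to $10$ with $\alpha_1=1$ and $\alpha_2\le1$, which covers all stable time steps. Under either conditional law, $\hat x_i$ has variance at most $\sigma_i^2$. Projecting onto $(1,\dots,1)$ can only increase the overlap in Theorem 1(ii). Hence, for every schedule,
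$$a\le2\Phi\Big(-\sqrt{1900/(K+38)}\Big).$$

It follows that **$K/a>5000$ for every overdamped schedule**. Indeed, for $K\ge342$ we have $K/a\ge1900\,C_*K/(K+38)>5100$. For $152\le K<342$, $38\le K<152$ and $K<38$, the bound gives $a\le0.026$, $a\le0.0016$ and $a\le10^{-6}$, respectively. The tuned Hamiltonian move of Ref. 1 has $50$ steps. The poor overdamped performance observed there cannot be repaired by changing the schedule.

Now add one decoupled coordinate to the system and to the CV, so that $\ell=2$. The lower bound for the linear CV is unchanged. The CV of Theorem 4 performs the same overdamped jump in $77$ steps. Its acceptance is arbitrarily close to $1$ for large $L$ and small $\varepsilon$ and $h$, because the two conditional laws are translates of each other.

### B. A tunnel with a CV of arbitrary dimension

Let $V(y,x)=V_0(y)+\frac12|x-Ay|^2$, where $V_0$ is a two-mode potential, the $n\times\ell$ matrix $A$ has full rank, and $Ay_+\ne Ay_-$. Fix $h$ and $R$, and let $\xi=y+\varepsilon\chi\pi$ as in Theorem 3.

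If $2\ell\le d$, then $A$ is injective, which gives (N1) and (N2) at $\varepsilon=0$. Together these conditions say that $q'\mapsto(u^0(q_-,q'),u^0(q',q_-))$ vanishes on $\overline B(q_-,R)$ only at $q_-$, and is an immersion there (Appendix C). This property persists for small $\varepsilon$. The cost is therefore $\Omega(\beta)$ for every $\pi$ and all small $\varepsilon$.

If $2\ell>d$, then $A$ is onto, and Theorem 3 applies to the segment from $q_-$ to $q_+$. The cost is bounded for almost every $\pi$ and all small $\varepsilon>0$.

On this family, the threshold is thus exactly $\ell>d/2$.

## IV. Conclusion and outlook

With positive friction, no choice of schedule removes the diffusive cost of steering a linear CV. At a fixed time step and with bounded step lengths, the same is generically true of non-linear CVs of dimension below $d/2$. Theorems 3 and 4 show that the restrictions on the dimension and on the time step cannot be dropped.

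Our lower bounds say nothing at zero friction. The fast schedules use knowledge of the potential or of its minima, and we do not estimate the effort needed to find them. We also do not track how the constants in Theorems 2, 3 and 4(ii) depend on $d$. Two cases remain open: general potentials at $2\ell=d$, and generic low-dimensional CVs with a time step tending to zero.

## Appendix A: Properties of the steered dynamics

### 1. Eliminating the momenta

In the notation of Ref. 1, projecting the RATTLE equations gives
$$u_k^+=hP(q_k)p^{k+1/4},\qquad u_k^-=-hP(q_k)p^{k-1/4}.$$
A thermostat half-step leaves the normal momentum unchanged. It multiplies the tangential momentum by $(1-\alpha_1)/(1+\alpha_1)$ and adds the Gaussian noise that preserves $\mathcal N(0,P/\beta)$. Composing consecutive half-steps gives (1).

In the work, the normal kinetic energies telescope, and they vanish at the endpoints. This gives (2). The velocity schedule has dropped out, and in our constructions we set it to zero.

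Given $q_k$ and $u_k^+$, the next point is $q_{k+1}=\tilde q+\nabla\xi(q_k)\lambda$, where $\tilde q=q_k+u_k^+-\tau\nabla\widetilde V(q_k)$ and $\lambda$ enforces the constraint. If $\xi$ is nearly linear, the derivative of $\lambda\mapsto\xi(\tilde q+\nabla\xi(q_k)\lambda)$ is within $2/3+1/9<1$ of the identity. This map is then a global diffeomorphism. Each step is therefore unique, depends smoothly on the data, and is retraced by the backward step.

### 2. Time reversal of accepted paths

Write $\mathbf q=(q_0,\dots,q_K)$, and let $\mathbf q^*$ be the reversed path. By (2), $W(\mathbf q^*)=-W(\mathbf q)$.

We use one result from Ref. 1. The Jarzynski–Crooks theorem in its Appendix B, combined with the lemmas there on free energies and on swapped endpoints, states that for bounded $\varphi$,
$$e^{-\beta F(z)}\,\mathbb E_{z\to z'}\big[\varphi(\mathbf q)e^{-\beta W}\big]=e^{-\beta F(z')}\,\mathbb E_{z'\to z}\big[\varphi(\mathbf q^*)\big].\tag{3}$$
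Each path starts from the corresponding conditional measure.

Let $\mathbb A[\varphi]=\mathbb E[\varphi(\mathbf q)\mathbf 1_{\rm accepted}]$ for one stationary iteration. Explicitly,
$$\mathbb A[\varphi]=\iint e^{-\beta F(z)}\,\mathbb E_{z\to z'}\Big[\varphi\cdot\big(\rho(z,z')\wedge e^{-\beta W}\rho(z',z)\big)\Big]dz\,dz'.$$
Apply (3) to $\varphi\cdot\big(e^{\beta W}\rho(z,z')\wedge\rho(z',z)\big)$ and exchange $z$ and $z'$. By monotone convergence we obtain, for every $\varphi\ge0$,
$$\mathbb A[\varphi(\mathbf q^*)]=\mathbb A[\varphi(\mathbf q)]\le\mathbb E[\varphi(\mathbf q)].\tag{4}$$
Rejecting paths with a step longer than $R$ preserves (4), because that rule is symmetric under reversal.

### 3. Forward and backward noises

Assume $\alpha_1>0$ and put $u_0^-=u_K^+=0$. For $0<k<K$, define
$$\eta_k=\frac{u_k^++cu_k^-}{1-c},\qquad\eta_k^*=\frac{u_k^-+cu_k^+}{1-c}.$$
For $k\in\{0,K\}$, set $\eta_k=u_k^+$ and $\eta_k^*=u_k^-$. Time reversal exchanges the two sequences.

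By (1), given the past, $\eta_0$ is centered Gaussian with covariance $\alpha_2P(q_0)$. For $0<k<K$, the vector $\eta_k$ is centered Gaussian with covariance $(\alpha_2/\theta)P(q_k)$, and $u_k^++u_k^-=\theta(\eta_k+\eta_k^*)$. Since $\theta\le1$, we have for all $k$
$$u_k^+-u_k^-=\eta_k-\eta_k^*,\qquad|u_k^+|^2+|u_k^-|^2\le|\eta_k|^2+|\eta_k^*|^2.\tag{5}$$

### 4. A genericity lemma

**Lemma A.** *Let $\mathcal S$ be a manifold of dimension less than $m$, and let $\Lambda$ be a finite-dimensional vector space. Let $\mathcal F:\mathcal S\times\Lambda\to\mathbb R^m$ be smooth, with $\mathcal F(s,\cdot)$ affine and onto for each $s$. Then $\mathcal F(\cdot,\lambda)$ has no zero for almost every $\lambda$.*

*Proof.* The set $\mathcal F^{-1}(0)$ is a manifold of dimension less than $\dim\Lambda$. Its projection on $\Lambda$ has measure zero. ∎

## Appendix B: Proof of Theorem 1

### 1. The lower bounds

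Identify tangent vectors with their $x$-components, and let $g_k=\nabla_xV(q_k)$. Then $u_k^\pm=x_{k\pm1}-x_k+\tau g_k$, apart from the conventions $u_0^-=u_K^+=0$. Set $Y=\sum_k\eta_k$ and $Y^*=\sum_k\eta_k^*=Y(\mathbf q^*)$. When the first identity in (5) is summed over $k$, all interior forces cancel:
$$2\big(\hat x(q_K)-\hat x(q_0)\big)=Y-Y^*.\tag{6}$$
Given $(q_0,z')$, the vector $Y$ has law $\mathcal N(0,v_KI_n)$, whatever the potential and the schedule. Moreover $v_K\le\alpha_2K/\theta$.

*(i)* By (6) and (4),
$$\mathbb A\big[(e\cdot\hat x(q_K)-e\cdot\hat x(q_0))^2\big]\le\tfrac12\mathbb A\big[(e\cdot Y)^2+(e\cdot Y^*)^2\big]\le\mathbb E[v_K].$$
This is the case $N=1$. For a reversible chain and bounded $f$, the spectral theorem and the inequality $1-\lambda^N\le N(1-\lambda)$ on $[-1,1]$ give
$$\mathbb E(f(Q_N)-f(Q_0))^2\le N\,\mathbb E(f(Q_1)-f(Q_0))^2.$$
Apply this to truncations of $e\cdot\hat x$ and use Fatou's lemma.

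*(ii)* By (6), $X=\hat x(q_0)+Y/2$ takes the same value on a path and on its reversal. For any Borel set $E$, identity (3) therefore gives
$$a(z,z')\le\mathbb P_{z\to z'}(X\in E)+\mathbb P_{z'\to z}(X\notin E)=\int_Ef_z+\int_{E^c}f_{z'}.$$
Take $E=\{f_z<f_{z'}\}$.

*(iii)* By (6), a path from $A$ to $B$ has $e\cdot Y\ge D$ or $e\cdot Y^*\le-D$. Put $t_K^2=\theta D^2/(\alpha_2K)$. By (4), and since $A$ and $B$ are disjoint,
$$\frac S2\le\mathbb P(q_0\in A,\ e\cdot Y\ge D)+\mathbb P(q_0\in B,\ e\cdot Y\le-D)\le\mathbb E[\Phi(-t_K)].$$
Conclude with $2\Phi(-t)\le1/(C_*t^2)$.

*(iv)* Assume $x_+\neq x_-$, and apply (iii) to small balls around $q_\pm$. Since $\nabla V(q_\pm)=0$, we can take $D$ arbitrarily close to $|x_+-x_-|$, uniformly over time steps at most $h$. All other switches have probability at most $2\nu((A\cup B)^c)$. This is exponentially small, and hence negligible because $\mathbb E[K]\ge1$.

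### 2. Optimality of the constant

Take $\ell=n=1$ and $V=V_0(y)+\frac\kappa2(x-y)^2$, with $V_0=(y^2-1)^2$ and $0<h^2\kappa<4$. Then $D=|x_+-x_-|=2$. Propose $z'$ from the marginal conditioned to have the sign opposite to that of $z$. The acceptance ratio is $e^{-\beta W'}$, where $W'=W-V_0(z')+V_0(z)$.

Let $t$ be the maximizer in the definition of $C_*$. Use $K=\lceil\theta D^2/(\alpha_2t^2)\rceil$ equal increments $\delta=(z'-z)/K$. By symmetry and concentration, it suffices to treat endpoints $(z,z')\to(-1,1)$ as $\beta\to\infty$.

By (1), $w_k=x_k-z_k$ satisfies
$$w_{k+1}=(1+c)(1-\tau\kappa)w_k-cw_{k-1}-(1-c)\delta+\sqrt{\alpha_2(1-c^2)}\,G_k .$$
This is a stable autoregression, and $\delta=O(1/\beta)$. Its stationary variance gives $\beta\,\mathbb E[w_K^2]\to1/(\kappa(1-h^2\kappa/4))$, and likewise for $w_{K-1}$. In particular $u_0^+\to0$, $u_K^-\to0$ and $\hat x(q_K)-\hat x(q_0)\to D$ in probability.

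Expanding (2) with $g_k=\kappa w_k$ gives
$$W'=-\frac\delta2\sum_{k=0}^{K-1}(g_k+g_{k+1})+\frac{h^2}8(g_K^2-g_0^2).$$
Since $\tau(g_k+g_{k+1})=u_k^++u_{k+1}^-$, the sum equals $\tau^{-1}\big[\theta(Y+Y^*)+(1-\theta)(u_0^++u_K^-)\big]$. Eliminating $Y^*$ by (6), we find
$$\beta W'=2t^2\Big(1-\frac YD\Big)+\frac{\beta h^2}8(g_K^2-g_0^2)+o_{\mathbb P}(1).$$

The first term converges in law to $\mathcal N(2t^2,4t^2)$, for which the mean acceptance is $2\Phi(-t)$. The function $s\mapsto1\wedge e^{-s}$ is non-increasing and $1$-Lipschitz. The limiting acceptance is therefore at least
$$2\Phi(-t)-\frac{h^2\kappa}{8-2h^2\kappa}.$$
For small $\kappa$, the cost is thus asymptotically within a factor arbitrarily close to $1$ of $C_*\theta D^2/\alpha_2$. ∎

## Appendix C: Proof of Theorem 2

We first construct a local substitute for the function $2\hat x$ in (6).

**Lemma C.** *Assume (N1) and (N2). There are bounded measurable functions $H:\mathbb R^d\to\mathbb R$ and $b:\mathbb R^d\to\mathbb R^d$, independent of $\beta$, with $H=2$ near $q_-$ and $H=0$ near $q_+$, such that*
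$$H(q')-H(q)=b(q)\cdot u(q,q')-b(q')\cdot u(q',q)+O\big(|u(q,q')|^2+|u(q',q)|^2+\beta^{-1}\big),\tag{7}$$
*uniformly for $|q-q'|\le R$ and $\beta\ge1$.*

*Proof.* Let $\Pi(q,q')=(u^0(q,q'),u^0(q',q))$. At $(q_-,q_-)$ this map vanishes, and its derivative in $q'$ is
$$v\mapsto\big(Pv,\ P(-v+\tau\nabla^2V\,v)\big).$$
This derivative is injective exactly when (N2) holds. Hence $(q,q')\mapsto(q,\Pi(q,q'))$ is locally an embedding. There are thus a ball $U_0$ around $q_-$, with $q_+\notin\overline{U_0}$, and a smooth compactly supported map $\Psi$ such that
$$q'=\Psi(q,\Pi(q,q'))\qquad\text{for }q,q'\in U_0.$$

By (N1) and compactness, each neighborhood $U$ of $q_-$ contains an open neighborhood $U^\flat$ of $q_-$ with the following property, for some $r>0$. If $|q-q'|\le R$, $|\Pi(q,q')|\le r$ and one of the two points lies in $U^\flat$, then the other lies in $U$.

Set $U_1=U_0^\flat$ and $U_2=U_1^\flat$. Choose $\zeta\in C_c^\infty(U_2)$ equal to $1$ near $q_-$, and then $f\in C_c^\infty(\{\zeta=1\}^\flat)$ equal to $1$ near $q_-$. Take $r$ small enough for these three uses of $\flat$. Define
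$$\Theta(q,a,a')=\zeta(q)\,f(\Psi(q,a,a')).$$

Consider first a pair with $|\Pi(q,q')|\le r$. If $f(q')\ne0$, then $\zeta(q)=1$. If $\zeta(q)\ne0$, then both points lie in $U_0$. Therefore
$$f(q')=\zeta(q)f(q')=\Theta(q,\Pi(q,q')).$$
Let $\phi$, $b_1$ and $\tilde b_2$ be the values of $\Theta$, $\nabla_a\Theta$ and $\nabla_{a'}\Theta$ at $(q,0,0)$. They are smooth functions of $q$ supported in $U_2$. Put
$$b_2(q')=\mathbf 1_{U_1}(q')\,\tilde b_2(\Psi(q',0,0)).$$
We claim that $\tilde b_2(q)=b_2(q')+O(|\Pi|)$. If $q'\in U_1$, this follows from $q=\Psi(q',\Pi(q',q))$. Otherwise $q\notin U_2$, and both sides vanish. Taylor's formula now gives
$$f(q')=\phi(q)+b_1(q)\cdot u^0(q,q')+b_2(q')\cdot u^0(q',q)+O(|\Pi|^2).\tag{8}$$

All explicit terms in (8) vanish unless one of the points lies in $U_1$. In that case both points lie in a fixed compact set. On this set the terms are bounded, so (8) extends to pairs with $|\Pi|>r$. On the same set, $u=u^0+O(1/\beta)$.

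Subtract from (8) the same formula with $q$ and $q'$ exchanged. This gives (7) with $H=f+\phi$ and $b=b_1-b_2$. Finally, $\Psi(q_-,0,0)=q_-$, so $H=2$ near $q_-$, and $H=0$ outside $U_0$. ∎

*The lower bound.* Sum (7) along a path and use (5):
$$H(q_K)-H(q_0)=M(\mathbf q)-M(\mathbf q^*)+\mathcal E,\qquad M(\mathbf q)=\sum_kb(q_k)\cdot\eta_k,$$
where
$$|\mathcal E|\le C\sum_k\big(|\eta_k|^2+|\eta_k^*|^2\big)+CK/\beta .$$
Given $(q_0,z')$, the terms of $M$ are martingale differences. By (4) and the covariances in Appendix A.3,
$$\mathbb A\big[M(\mathbf q)^2+M(\mathbf q^*)^2+|\mathcal E|\big]\le\frac{C\,\mathbb E[K]}{\theta\beta}.$$
The constant depends only on $V$, $\xi$, $h$ and $R$.

On a path between $\{H=2\}$ and $\{H=0\}$, one of $|M(\mathbf q)|$, $|M(\mathbf q^*)|$ and $|\mathcal E|$ is at least $2/3$. By Markov's inequality, such paths have $\mathbb A$-measure $O(\mathbb E[K]/(\theta\beta))$. All other switches have exponentially small probability. This proves $\mathcal C_R(\beta)\ge c_0\theta\beta$.

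*Genericity.* Let $\ell<n$. A free partner $q'$ of $q_-$ lies in the $\ell$-dimensional affine space normal to the level set at $q_-$. It differs from $q_+$, by the assumption on $q_+-q_-$. It must also satisfy $u^0(q',q_-)=0$, which consists of $n$ equations in a local tangent frame.

For $q'\ne q_\pm$, the polynomials $|q-q_-|^2|q-q_+|^2\,w\cdot(q-q')$ belong to $\mathcal P$ and have arbitrary gradient at $q'$. Lemma A, applied in countably many charts, gives (N1).

Failure of (N2) means that $P\nabla^2(V+\chi\pi)\,v=0$ at $q_-$ for some unit normal vector $v$. These are $n$ equations on a sphere of dimension $\ell-1$. The polynomials $|q-q_+|^2(q-q_-)^\top B(q-q_-)$ belong to $\mathcal P$ and have arbitrary Hessian at $q_-$. Lemma A gives (N2). ∎

## Appendix D: Proof of Theorem 3

### 1. A chain of free pairs gives bounded cost

**Lemma D.** *Let $\xi$ be nearly linear and let $V$ be a two-mode potential. Suppose $q_-=\bar q_0,\dots,\bar q_K=q_+$ is a chain whose consecutive pairs are free and at distance less than $R$. Then $\limsup_{\beta\to\infty}\mathcal C_R(\beta)<\infty$ for every $\alpha_1\ge0$.*

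*Proof.* Let $z_\pm=\xi(q_\pm)$. Use the independent proposal $\frac12\mathcal N(z_-,\beta^{-1}I)+\frac12\mathcal N(z_+,\beta^{-1}I)$. Choose a unit vector $e$ with $e\cdot(z_+-z_-)\ge0$. If $e\cdot(z'-z)>0$, use the intermediate values $z_k=\xi(\bar q_k)$. Use them in reverse order if $e\cdot(z'-z)<0$, and use a single step otherwise.

Consider the event
$$|q_0-q_-|\le\beta^{-1/2},\qquad|z'-z_+-4\beta^{-1/2}e|\le\beta^{-1/2}.\tag{9}$$
Its probability is bounded below. On it, $e\cdot(z'-z)>0$ and the ratio of proposal densities is bounded below. Restrict further to $|G_k|\le1$ for all $k$.

The path is a smooth function of $(q_0,z',(\beta^{-1/2}G_k)_k,\beta^{-1})$. At $(q_-,z_+,0,0)$ it equals the given chain, by (1) and uniqueness of each step. On our event, therefore, $q_k=\bar q_k+O(\beta^{-1/2})$ and $u_k^\pm=O(\beta^{-1/2})$.

Since $q_\pm$ are minimizers of equal depth, (2) gives $W=O(1/\beta)$. The probability of a switch is thus bounded below, while $K$ is fixed. ∎

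It remains to construct such a chain. For small $\varepsilon$, the CV $\xi=y+\varepsilon\chi\pi$ is nearly linear. Call two points equivalent if they are joined by a chain as in Lemma D. We show that every point of the path lies in the interior of its equivalence class.

### 2. The holonomy of a loop

Write $g=\nabla_xV$. Near a point of the path, the rank condition makes $s=(x,\,x-\tau g)\in\mathbb R^{2n}$ a submersion. Complete it to a coordinate system $(s,t)$, with $t\in\mathbb R^{\ell-n}$ and $\ell-n\ge1$. Cover the path by finitely many such charts, each of diameter less than $R$ and contained in $\{\chi=1\}$.

In these charts, a vector $(w_y,w_x)$ is normal to the level set exactly when $w_x=\varepsilon\,\omega_\varepsilon w_y$, where
$$\omega_\varepsilon=(\partial_x\pi)^\top\big(I+\varepsilon(\partial_y\pi)^\top\big)^{-1}.$$
Write $\omega=(\partial_x\pi)^\top$ and $T(q,q')=\omega_\varepsilon(q)\big(y'-y+\tau\nabla_yV(q)\big)$. Let $J$ exchange the two halves of $\mathbb R^{2n}$. Then $(q,q')$ is free exactly when
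$$s'=Js+\varepsilon\big(T(q,q'),\,-T(q',q)\big).\tag{10}$$

Fix a point $q_*=(s_*,t_*)$ of the path, so that $Js_*=s_*$. By the implicit function theorem, (10) has a unique local solution $s'=\Gamma_{t,t'}(s)$. It is smooth in $(s,t,t',\varepsilon)$ near $(s_*,t_*,t_*,0)$. Freeness is symmetric, so $\Gamma_{t',t}=\Gamma_{t,t'}^{-1}$.

For $\sigma=(\sigma_1,\sigma_2)$ in a small disc, let $t_i$ be $t_0$ with $\sigma_i$ added to its first coordinate. Define the four-step loop
$$\mathcal L_\sigma=\Gamma_{t_0,t_0}\circ\Gamma_{t_2,t_0}\circ\Gamma_{t_1,t_2}\circ\Gamma_{t_0,t_1}=\mathrm{id}+\varepsilon\,\Omega+O(\varepsilon^2).$$

We compute $\Omega$ at $(s,t_0)=q_*$. Let $q_i=(s_*,t_i)$ for $i=0,1,2$, and let $T_{ij}$ be $T(q_i,q_j)$ at $\varepsilon=0$. Iterating (10) gives
$$\Omega=\big(T_{12}-T_{10}+T_{00}-T_{02},\ \ T_{01}-T_{00}+T_{20}-T_{21}\big).$$
The terms in $\nabla_yV$ cancel, leaving
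$$\Omega(\sigma)=\Big(\big(\omega(q_1)-\omega(q_0)\big)(y_2-y_0),\ -\big(\omega(q_2)-\omega(q_0)\big)(y_1-y_0)\Big).\tag{11}$$

### 3. Generic holonomies span all directions

Let $r\mapsto q(r)$ be the curve through $q_*$ obtained by adding $r$ to the first coordinate of $t$. Its $x$-component is constant, so $v=y'(0)\ne0$.

We claim that the following holds for almost every $\pi$, at every point of the path. There is no $a\ne0$ for which $a\cdot\omega(q(r))v$ is an affine function of $y(r)$ near $r=0$.

To see this, parametrize the possible failures by the point of the path, the unit vector $a$ and the affine function. This makes $1+(n-1)+(\ell+1)=d+1$ parameters. Matching derivatives of orders $0,\dots,d+1$ at $r=0$ imposes $d+2$ equations, which are affine in $\pi$.

The corresponding map is onto. Indeed, take $\pi=(a\cdot x)\,p(v\cdot y)\,v$, with $p$ a polynomial of degree at most $d+1$. Then $a\cdot\omega(q(r))v=|v|^2p(v\cdot y(r))$, and $r\mapsto v\cdot y(r)$ is a local diffeomorphism. Lemma A, applied in each chart, proves the claim.

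Fix such a $\pi$. Suppose $(a,a')$ is orthogonal to $\Omega(\sigma)$ for all small $\sigma$. Differentiating (11) in $\sigma_2$ at $0$ shows that $a\cdot\omega(q(r))v$ is affine in $y(r)$, so $a=0$. Differentiating in $\sigma_1$ gives $a'=0$ in the same way.

The vectors $\Omega(\sigma)$ therefore span $\mathbb R^{2n}$. Since $\Omega(0)=0$, so do their directional derivatives. Choose points $\sigma^j$ and directions $e^j$, for $1\le j\le2n$, such that the vectors $\partial_{e^j}\Omega(\sigma^j)$ form a basis.

### 4. Construction of the chain

Start from $q=(s,t_0)$ near $q_*$. Apply in turn the maps $\mathcal L_{\sigma^j}^{-1}\circ\mathcal L_{\sigma^j+\lambda_je^j}$ for $j=1,\dots,2n$. Then take two more steps, $t_0\to t_0\to t$. Every step is a free pair inside the chart.

At $(\lambda,t)=(0,t_0)$, the endpoint is $q$. There, the derivative of its $s$-component in $\lambda$, divided by $\varepsilon$, extends continuously to $\varepsilon=0$. At $(q,\varepsilon)=(q_*,0)$, its columns are the basis vectors $\partial_{e^j}\Omega(\sigma^j)$.

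The endpoint is therefore a local diffeomorphism in $(\lambda,t)$, for all $q$ near $q_*$ and all small $\varepsilon>0$. Each such $q$ is interior to its class. By compactness, one $\varepsilon_0$ works along the whole path. By connectedness, $q_-$ and $q_+$ are equivalent, and Lemma D applies. ∎

## Appendix E: Proof of Theorem 4

### 1. The collective variable

The construction uses the fibration of $\mathbb R^3$ by helices, a standard example with equidistant fibers [17].

Identify $y$ with a complex number. Let $\delta\in(0,1]$, and set $r=2L/\delta$, $\kappa=\delta/r$ and $m_j=7jr$ for $1\le j\le n$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-2,2]$ and supported in $(-3,3)$. For $|y-m_j|\le3r$, define
$$\xi(y,x)=m_j+(y-m_j)\exp\Big(-i\kappa x_j\,\chi(x_j/L)\,\chi(|y-m_j|/r)\Big).$$
Elsewhere set $\xi=y$.

Since $\kappa r=\delta$ and $\kappa L=\delta^2/2$, the gradient of $\xi-y$ is $O(\delta)$. For small $\delta$, the CV is nearly linear and satisfies the stated gradient bound.

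Where $|y-m_j|<2r$ and $|x_j|<2L$, the level sets have the orthogonal tangent frame
$$X_j=\big(i\kappa(y-m_j),\,e_j\big),\qquad X_l=(0,e_l)\quad(l\ne j).$$
The level sets $\{\xi=m_j\}$, and $\{\xi=z\}$ for $|z|\le L$, are flat, with frame $(0,e_l)$. Each of these fields is affine with an antisymmetric linear part, so
$$(q'-q)\cdot X(q')=(q'-q)\cdot X(q).\tag{12}$$

### 2. The schedule

For $j=1,\dots,n$, visit the four CV values
$$m_j,\qquad m_j+r,\qquad m_j-i\,\frac{b_j}\delta\,e^{-i\kappa b_j},\qquad m_j .$$
Then go to $z'$. This takes $4n+1$ steps.

Define a reference polygon $(\bar q_k)$ starting at $(z,x)$. In block $j$, the coordinates $x_l$ with $l\ne j$ are held fixed, and the pair $(y-m_j,\,x_j)$ takes the values
$$(0,\ x_j),\qquad(re^{i\kappa x_j},\ x_j),\qquad\Big(-i\frac{b_j}\delta e^{i\kappa x_j},\ x_j+b_j\Big),\qquad(0,\ x_j+b_j).$$
These points have the required CV values. They lie in the helical region because $|b_j|/\delta\le r$. The polygon ends at $(z',x+b)$.

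Each edge is normal to the level set at its starting point. This is immediate except for the middle edge of a block. For that edge, the scalar product with $X_j$ is $-\kappa rb_j/\delta+b_j=0$.

### 3. The limit of small time steps

Fix $\beta$, $\alpha_1$ and the vectors $G_k$, and let $h\to0$. We show by induction on $k$ that $q_k\to\bar q_k$ and that $u_k^\pm/\sqrt{\alpha_2}$ converges to a limit $U_k^\pm$.

Given this at index $k$, we have $u_k^+\to0$ and $\tau\nabla\widetilde V(q_k)\to0$. Uniqueness and continuity of the step give $q_{k+1}\to\bar q_{k+1}$.

For small $h$, one family of fields frames the tangent spaces at both $q_k$ and $q_{k+1}$. By (12),
$$X_l(q_{k+1})\cdot u_{k+1}^-=-X_l(q_k)\cdot u_k^++O(h^2).$$
Since $h^2/\sqrt{\alpha_2}\to0$, the limit $U_{k+1}^-$ exists. If $k+1<K$, then (1) gives $U_{k+1}^+$. This completes the induction.

At the vertices, $1\le|X_l|^2\le1+\delta^2$. Hence
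$$\big||U_{k+1}^-|^2-|U_k^+|^2\big|\le\delta^2|U_k^+|^2,\qquad|U_k^+|\le|U_k^-|+|G_k| .$$
The Fixman term vanishes at both endpoints. By (2), $\beta W$ has the limit stated in (i), with
$$|\mathcal R|\le C_d\,\delta^2\sum_k|G_k|^2,$$
where $C_d$ depends only on $d$. Choosing $\delta$ small proves (i).

For (ii), take $b=x_+-x_-$. Use the proposal and the orientation rule from Lemma D, with the schedule above. Choose $R$ larger than every edge of the reference polygons; this choice depends only on $(d,L,\varepsilon)$.

On the event (9), the point $(z',x+b)$ is within $O(\beta^{-1/2})$ of $q_+$, so $\beta(V(z',x+b)-V(z,x))=O(1)$. By Jensen's inequality, $\mathbb E\,e^{-|\mathcal R|}\ge e^{-\varepsilon}$. Fatou's lemma then gives
$$\liminf_{h\to0}\mathbb P(\text{switch})\ge c_1>0,$$
with $c_1$ independent of $\beta$ for large $\beta$. Choose $h(\beta)$ so that the probability of a switch is at least $c_1/2$. Then $\mathcal C_R(\beta)\le2(4n+1)/c_1$. ∎
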